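# Accelerating Fixed Point Algorithms Without the Lengths of the Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The pivots of a fixed point algorithm depend only on the directions of its vector labels, while the acceleration techniques of Saigal and Todd also use their lengths. We ask what the lengths are worth. Let $\tau_n>1$ solve $t^{n+1}=t^n+1$; this is the order of the secant method in $n$ variables. Suppose that only the direction of $F(x)$ can be observed, and that $F$ has a Lipschitz continuous Jacobian which is nonsingular at the zero. For $n\ge 2$ we give an acceleration with R-order at least $\tau_{n+13}$ per evaluation, in exact arithmetic, which keeps the global convergence of the underlying algorithm. We also show that no deterministic algorithm can guarantee an R-order above $\tau_{n+1}$. Losing the lengths thus costs as much as adding between one and thirteen variables to the secant method. For $n=1$, no deterministic acceleration is possible.

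## 1. Introduction

Throughout, $\|\cdot\|$ denotes the Euclidean norm on $R^n$ or the induced matrix norm. The fixed point algorithms of Merrill [9] and of Eaves and Saigal [5] seek a zero of a mapping $\ell$ by attaching the label $\ell(v)$ to vertices $v$ of a triangulation. They pivot from one simplex whose labels surround the origin to the next. When $\ell$ has a Lipschitz Jacobian which is nonsingular at the zero, Saigal [12] made these algorithms converge quadratically. Saigal and Todd [13] then inserted $m$ parallel chord steps between restarts. Their algorithm $AFPA_m$ attains R-order $m+2$ with $n+m+1$ evaluations.

The two halves of this hybrid use different information. Whether labels surround the origin depends only on their directions. So the pivoting works equally well on

$$\ell(x)=c(x)F(x),\qquad c(x)>0, \tag{1.1}$$

however irregular the unknown factor $c$ may be. The acceleration takes differences of labels, and its analysis breaks down on (1.1). Examples are $\|F\|^2F$, whose zeros are singular, and $F/\|F\|$, which is discontinuous at its zeros. Another is the gradient of a function known only up to a change of scale with positive derivative. In this paper we ask whether an acceleration can share the invariance of the pivots, and at what price in efficiency.

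Call a zero *regular* if $F$ has a Lipschitz Jacobian near it which is nonsingular there. Let $\tau_n>1$ be the root of $t^n(t-1)=1$. Wolfe's secant method [14], which uses the lengths, has R-order at least $\tau_n$ per evaluation at a regular zero, provided that its iterates remain in general position [10]. See [7] for its theory and [4] for stable versions. Using directions alone, we obtain the following results.

* For $n=1$, no deterministic algorithm converges superlinearly on all affine problems (Lemma 2.2).
* For $n\ge2$, R-order $\tau_{n+13}$ per evaluation is attained whenever the fixed point algorithm converges and has a regular zero as a cluster point (Theorem 6.1).
* For $n\ge 2$, no deterministic algorithm guarantees an R-order above $\tau_{n+1}$, even for mappings close to the identity (Theorem 5.1).

Brent's efficiency [2] is the logarithm of the order per evaluation. Discarding one number in every $n$ therefore costs a fraction of the secant method's efficiency that lies between $(1+o(1))/n$ and $(13+o(1))/n$. For $n\ge15$ the efficiency we attain exceeds the one established in [13] for every $AFPA_m$, although we use less information. We count only evaluations and assume exact arithmetic. We do not claim that the constants 1 and 13 are sharp.

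Three ideas are borrowed.

* Fitting an affine map to observed directions is the direct linear transformation used to locate a camera [1], [6].
* Taking the next grid size somewhat larger than the predicted error follows [13].
* Defeating an algorithm by perturbations that vanish at its earlier points goes back at least to Brent, Winograd and Wolfe [3].

Limited information of a similar kind is studied in optimization with comparison oracles, for example in [8] and [11], where the concern is global complexity. We know of no earlier result on the order of convergence for equations observed only through directions.

Section 2 recalls the fixed point algorithm and section 3 describes the acceleration. Section 4 establishes its order, section 5 limits the order of every algorithm, and section 6 treats global convergence.

## 2. The Fixed Point Algorithm

Let $F:R^n\to R^n$ be continuous and let $\ell$ be as in (1.1). An evaluation at $x$ returns

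$$d(x)=\ell(x)/\|\ell(x)\|=F(x)/\|F(x)\|.$$

If a zero is ever evaluated, we stop. A finite set of points is *completely labelled* if the convex hull of its labels contains the origin. This property is the same for the labels $d$, $\ell$ and $F$.

We run the Eaves–Saigal algorithm with the labels $d$; see [13, section 2] for a description. We say that it *converges* if it produces a bounded sequence of completely labelled simplices with diameters tending to zero. By continuity, every cluster point of these simplices is then a zero of $F$. The sufficient condition for convergence in [13, section 5] involves $\ell$ only through the signs of inner products, so it is unaffected by $c$.

At a regular zero $x^*$, with $A=F'(x^*)$, we have

$$F(x)=A(x-x^*)+O(\|x-x^*\|^2). \tag{2.1}$$

A sequence $y_k\to x^*$ has *R-order at least* $t$ if $\|y_k-x^*\|^{1/p^k}\to0$ whenever $1\le p<t$. Our index $k$ always counts evaluations, up to an additive constant.

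**Lemma 2.1.** A regular zero $x^*$ has a neighborhood $U$ and a constant $C_0$ with the following property. If $z$ is a vertex of a completely labelled simplex in $U$ of diameter at most $h$, then $\|z-x^*\|\le C_0h$.

*Proof.* Near $x^*$, $F$ is Lipschitz. Some convex combination of its values at the vertices vanishes, so $\|F(z)\|=O(h)$. Now use (2.1). ∎

**Lemma 2.2.** Let $n=1$, and let a deterministic algorithm give an estimate $y_k$ after $k$ directions. For some mapping $F(x)=x-x^*$ and some $b>0$, we have $|y_k-x^*|\ge b\,9^{-k}$ for all $k$.

*Proof.* Keep a closed interval of candidates for $x^*$. Whenever a point is evaluated or announced, retain the outer third of the interval that is farther from that point. Its distance from the point is at least a sixth of the old length, and all of its members give the same direction there. Let $x^*$ be the common point of these intervals. ∎

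From now on $n\ge2$.

## 3. The Accelerated Fixed Point Algorithm

For $m\ge2$, let $a^m_j$, with $j$ an integer, run cyclically through the $m+1$ unit vectors at the vertices of a regular simplex centered at the origin of $R^m$. These vectors sum to zero, and this is their only linear relation. In particular, no two of them are parallel. Write $a_j=a_j^n$, $v_j=a_j^2$ and, for $n\ge4$, $u_j=a_j^{n-2}$.

The algorithm fits an affine model to the directions it has seen. It then evaluates at the point where the model takes a prescribed small value, called the *target*. Given $t>1$ and $0<\epsilon<1$, put $r_k=\epsilon^{t^k}$ for $k\ge1$. We consider two patterns of targets.

* *Round targets:* $q_k=r_ka_k$.
* *Flat targets*, for $n\ge4$ and $0<\gamma<1$: $q_k=(r_kv_k,\ s_ku_k)\in R^2\times R^{n-2}$, where $\sigma_k=r_k^\gamma$ and $s_k=\sigma_kr_k$.

One direction confines the zero only to a thin tube about a line. With round targets it therefore takes two evaluations to do the work of one chord step. With flat targets all the tubes lie close to one plane. Every evaluation then improves the $n-2$ coordinates across that plane, and the two coordinates within it need only keep up.

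**Accelerated Run from $(z,h)$, where $0<h<1$**

**Step 0.** Set $N=2t^{n+3}$ and $\epsilon=h^{1/(N+n+4)}$. For $-n-2\le j\le0$, set $r_j=\epsilon^{N+n+3+j}$ and $x_j=z+r_ja_j$, and evaluate $d_j=d(x_j)$. Set $k=0$.

**Step 1.** Let $J_k$ consist of the indices $-n-2,\dots,0$ and the positive indices among $k-n-2,\dots,k$. Among affine maps $M$ whose linear part has Frobenius norm one, let $M_k$ minimize

$$\sum_{j\in J_k}r_j^{-4}\operatorname{dist}\big(M(x_j),\,Rd_j\big)^2,$$

where $Rd$ is the line spanned by $d$. Choose its sign so that $\langle M_k(x_{-n-2}),d_{-n-2}\rangle\ge0$.

**Step 2.** If $M_k$ is not invertible, abandon the run. Otherwise set $x_{k+1}=M_k^{-1}(q_{k+1})$. If $k\ge n+3$, abandon the run unless $\|x_{k+1}-x_k\|\le\sqrt{r_k}$ and $\{x_{k-n-2},\dots,x_k\}$ is completely labelled.

**Step 3.** Evaluate $d_{k+1}=d(x_{k+1})$, increase $k$ by one, and go to step 1.

Eliminating the constant term of $M$ turns step 1 into a symmetric eigenvalue problem, so a minimizer exists. Any minimizer may be used. Step 0 is chosen for a short proof and is not economical, but it does not affect the order.

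The next lemma says that $m+3$ directions locate the zero of an affine map in $R^m$. Let $B^\circ$ denote $B$ minus the multiple of the identity with the same trace.

**Lemma 3.1.** For each $m\ge2$ there is a constant $C$ such that the following hold for all sufficiently small $\eta>0$.

(a) If $\|b_j-a_j^m\|\le\eta$ for $m+1$ consecutive indices $j$, then every $m\times m$ matrix $B$ satisfies
$$\|B^\circ\|\le C\max_j\operatorname{dist}(Bb_j,Rb_j).$$

(b) Suppose that positive numbers $r_j$ and vectors $\xi_j$ are given for $k-m-2\le j\le k$, with $r_{j+1}\le\eta r_j$ and $\|\xi_j-r_ja_j^m\|\le\eta r_j$. If
$$\operatorname{dist}(g+B\xi_j,R\xi_j)\le\theta r_j$$
for all these $j$, then $\|B^\circ\|\le C\theta$ and $\|g\|\le C\theta r_{k-1}$.

*Proof.* We may assume that $B=B^\circ$. If all the $a_j^m$ are eigenvectors of $B$, their linear relation forces the eigenvalues to be equal, so $B=0$. Hence $\max_j\operatorname{dist}(Ba_j^m,Ra_j^m)$ is a norm on the matrices of trace zero. Replacing $a_j^m$ by $b_j$ changes it by $O(\eta\|B\|)$. This proves (a).

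In (b), the conditions for $j=k-1$ and $j=k$ put $g$ within $O(r_{k-1}(\|B\|+\theta))$ of two lines through the origin. The angle between these lines is bounded away from zero, so

$$\|g\|=O\big(r_{k-1}(\|B\|+\theta)\big).$$

For the other $m+1$ indices we have $r_{k-1}\le\eta r_j$, and therefore

$$\operatorname{dist}(B\xi_j,R\xi_j)/r_j\le\theta+O\big(\eta(\|B\|+\theta)\big).$$

For small $\eta$, part (a) gives $\|B\|=O(\theta)$. The bound on $g$ follows. ∎

## 4. Asymptotic Convergence

Fix a regular zero $x^*$ and a constant $C_0$, and suppose that $\|z-x^*\|\le C_0h$. Multiplying $F$ by a positive constant, we may assume that $A$ has Frobenius norm one. Fix a small $\eta$ depending only on $n$.

In this section the constants in $O(\cdot)$ are independent of $k$ and $\epsilon$. A term $o(1)$ tends to zero with $\epsilon$, uniformly in $k$. We always take $h$, and hence $\epsilon$, sufficiently small. In particular $r_{j+1}/r_j=o(1)$ for $j\ge1$.

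Put $\xi_j=F(x_j)$. For $j\ge1$, call $x_j$ *on target* if $\|A(x_j-x^*)\|\le3r_j$ and the following holds:

* in the round case, $\|\xi_j-r_ja_j\|\le\eta r_j$;
* in the flat case, $\xi_j=(p_j,w_j)$ with $\|p_j-r_jv_j\|\le\eta r_j$ and $\|w_j-s_ju_j\|\le\eta s_j$.

Write

$$M_k(x)=g+TA(x-x^*).$$

In the flat case, subscripts 1 and 2 on $g$ and on matrices refer to the splitting $R^2\times R^{n-2}$.

**Lemma 4.1.** Suppose that $x_1,\dots,x_k$ are on target. Then there are scalars $\lambda_j$ with

$$g+T\xi_j=\lambda_j\xi_j+O(r_j^2),\qquad j\in J_k. \tag{4.1}$$

Moreover, $T=I+O(\epsilon^{N+1})$ and $g=O(\epsilon^{N+1})$.

*Proof.* Since $h=\epsilon r_0$, we have $\|x_j-x^*\|=O(r_j)$ for every $j\in J_k$. By (2.1), the map $A(x-x^*)$ gives the objective of step 1 a bounded value. The same is then true of $M_k$, so $M_k(x_j)$ is within $O(r_j^2)$ of $R\xi_j$. The matrix $T$ is bounded by the normalization, and (2.1) gives (4.1).

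For $j\le0$ we have $A^{-1}\xi_j=r_j(a_j+o(1))$. Multiply (4.1) by $A^{-1}$ and apply Lemma 3.1(b) to these $n+3$ indices, with matrix $A^{-1}TA$ and $\theta=O(\epsilon^{N+1})$. We obtain

$$T=\lambda I+O(\epsilon^{N+1}),\qquad g=O(\epsilon^{N+1}r_{-1})$$

for some scalar $\lambda$. Both $A$ and $TA$ have Frobenius norm one, so $|\lambda|=1+O(\epsilon^{N+1})$. Finally, $M_k(x_{-n-2})=\lambda\xi_{-n-2}+o(r_{-n-2})$, so the sign rule makes $\lambda$ positive. ∎

**Lemma 4.2.** Suppose that $x_1,\dots,x_k$ are on target. Then $M_k$ is invertible. The point $x_{k+1}$ is on target provided that

$$g=o(r_{k+1}) \tag{4.2}$$

in the round case, or that

$$g_1=o(r_{k+1}),\qquad \|g_2\|+r_{k+1}\|T_{21}\|=o(s_{k+1}) \tag{4.3}$$

in the flat case. These conditions hold when $k\le n+2$.

*Proof.* The vector $\zeta=A(x_{k+1}-x^*)$ solves $T\zeta=q_{k+1}-g$, where $T=I+o(1)$. Thus $\zeta=q_{k+1}+o(r_{k+1})$. In the flat case we also have

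$$T_{22}\zeta_2=s_{k+1}u_{k+1}-g_2-T_{21}\zeta_1,$$

so $\zeta_2=s_{k+1}(u_{k+1}+o(1))$. Now $\xi_{k+1}=\zeta+O(r_{k+1}^2)$, and $r_{k+1}^2=o(s_{k+1})$ because $\gamma<1$. Hence $x_{k+1}$ is on target.

The last assertion follows from Lemma 4.1, since $r_{k+1}^2\ge\epsilon^N$ for $k\le n+2$. ∎

**Lemma 4.3.** If $k\ge n+3$ and $x_1,\dots,x_{k+1}$ are on target, then both tests of step 2 are passed.

*Proof.* The first test holds because $\|x_{k+1}-x_k\|=O(r_k)$.

If the second fails, some $f\ne0$ has $\langle f,\xi_j\rangle>0$ for $k-n-2\le j\le k$. Every $f\in R^m$ satisfies $\min_j\langle f,a_j^m\rangle\le-\|f\|/m$. For small $\eta$, this is already a contradiction in the round case.

In the flat case, the indices $k-2,k-1,k$ give $\|f_1\|=O(\sigma_{k-2}\|f_2\|)$. One of the $n-1$ indices $k-n-1\le j\le k-3$ then gives

$$\sigma_j\|f_2\|=O(\|f_1\|)=o(\sigma_j)\|f_2\|.$$

Thus $f=0$, again a contradiction. ∎

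Call a choice of targets *successful* if, for every regular zero $x^*$ and every $C_0$, the following holds for all sufficiently small $h$. Every run with $\|z-x^*\|\le C_0h$ is never abandoned, and it has $\|x_k-x^*\|=O(r_k)$. By Lemmas 4.2 and 4.3 and induction, it suffices to verify (4.2) or (4.3) for $k\ge n+3$, assuming that $x_1,\dots,x_k$ are on target.

**Theorem 4.4.** Let $\rho_n>1$ be the root of $t^{n+3}=t^{n+1}+1$. Round targets are successful for every $t$ with $1<t<\rho_n$.

*Proof.* Apply Lemma 3.1(b) to (4.1) for $k-n-2\le j\le k$, with $\theta=O(r_{k-n-2})$. It gives

$$g=O(r_{k-1}r_{k-n-2})=O\big(r_k^{\,t^{-1}+t^{-n-2}}\big).$$

The exponent exceeds $t$ when $t<\rho_n$. Since $r_{k+1}=r_k^t$, (4.2) holds. ∎

**Theorem 4.5.** Let $n\ge4$, $t>1$ and $0<\gamma<1$. Flat targets are successful if each of the numbers

$$\begin{aligned}
E_1&=1+\gamma t^{-2}+(1-\gamma)t^{-n-1}, & E_2&=1+\gamma t^{-2}+\gamma t^{-4},\\
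E_3&=1+t^{-2}, & E_4&=\gamma+\gamma t^{-4}+t^{-1}
\end{aligned}$$

exceeds $(1+\gamma)t$.

*Proof.* Subtract from $T$ a multiple of the identity so that the result $B$ has $\operatorname{tr}B_{11}=0$. Then $B=o(1)$ and $B_{21}=T_{21}$. For $k-n-1\le j\le k$, (4.1) becomes, with new scalars $\mu_j$,

$$g_1+B_{11}p_j=\mu_jp_j+O(s_j), \tag{4.4}$$

$$g_2+B_{21}p_j+B_{22}w_j=\mu_jw_j+O(r_j^2). \tag{4.5}$$

The term $B_{12}w_j$ has been absorbed into the error in (4.4). We will never need an accurate value of $B_{12}$.

*The coordinates in the plane.* Apply Lemma 3.1(b) to (4.4), with $m=2$ and $\theta=O(\sigma_{k-4})$. This gives

$$B_{11}=O(\sigma_{k-4}),\qquad g_1=O(r_{k-1}\sigma_{k-4}). \tag{4.6}$$

Substituting in (4.4), we find

$$\mu_j=O(\sigma_{k-4})\quad(k-3\le j\le k-1),\qquad \mu_k=O(\sigma_{k-4}r_{k-1}/r_k). \tag{4.7}$$

The inequality $E_4>(1+\gamma)t$ implies $t^{-1}+\gamma t^{-4}>t$. So (4.6) gives the first half of (4.3).

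*The position of the plane.* Put $\beta=\|B_{22}\|+\sigma_{k-4}$. By (4.5) and (4.7),

$$g_2+B_{21}p_j=O(s_j\beta+r_j^2)\qquad(j=k-2,\,k-1),$$

$$g_2+B_{21}p_k=O(s_k\beta+\sigma_k\sigma_{k-4}r_{k-1}+r_k^2).$$

Subtract the last relation from the other two and divide by $r_j$. The vectors $(p_j-p_k)/r_j$ are close to the basis $v_{k-2},v_{k-1}$, and $\sigma_k\sigma_{k-4}\le\sigma_{k-2}\beta$. Hence

$$B_{21}=O(\sigma_{k-2}\beta+r_{k-2}). \tag{4.8}$$

The relation for $j=k$ then gives

$$g_2=O\big(r_k\sigma_{k-2}\beta+r_kr_{k-2}+\sigma_k\sigma_{k-4}r_{k-1}\big). \tag{4.9}$$

*The coordinates across the plane.* Let $k-n-1\le j\le k-3$, and put $\alpha=r_{k-n-1}^{1-\gamma}$. By (4.8) and (4.9), both $\|B_{21}\|$ and $\|g_2\|/r_j$ are $O(\sigma_{k-2}\beta+r_j)$. Dividing (4.5) by $s_j$, we obtain

$$(B_{22}-\mu_jI)\,w_j/s_j=O\big((\sigma_{k-2}\beta+r_j)/\sigma_j\big)=o(\beta)+O(\alpha). \tag{4.10}$$

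There are $n-1$ such indices, so Lemma 3.1(a) with $m=n-2$ gives $B_{22}^\circ=o(\beta)+O(\alpha)$. Now take $j=k-3$ in (4.10). It shows that the scalar part of $B_{22}$ is within $o(\beta)+O(\alpha)$ of $\mu_{k-3}$, which is $O(\sigma_{k-4})$ by (4.7). Therefore $\beta=o(\beta)+O(\alpha+\sigma_{k-4})$, and so

$$\beta=O(\alpha+\sigma_{k-4}).$$

Inserting this in (4.8) and (4.9) gives

$$\|g_2\|+r_{k+1}\|B_{21}\|=O\big(r_k^{E_1}+r_k^{E_2}+r_k^{E_3}+r_k^{E_4}\big).$$

Since $s_{k+1}=r_k^{(1+\gamma)t}$, the second half of (4.3) follows. ∎

**Theorem 4.6.** Let $n\ge2$ and $t=\tau_{n+13}$, and put $\delta=t-1$. If $\delta>1/15$, round targets are successful. If $\delta\le1/15$, flat targets with $\gamma=3\delta$ are successful.

*Proof.* The definition of $t$ gives $t^{-n-1}=\delta t^{12}$.

If $\delta>1/15$, then $t^{12}>t+1$. Thus $t^{n+1}(t^2-1)=(t+1)t^{-12}<1$. This says that $t<\rho_n$, and Theorem 4.4 applies.

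Let $\delta\le1/15$. Since $t^{n+13}\ge15$, we have $n\ge4$. We use the inequalities

$$t^{-i}\ge1-i\delta,\qquad t-t^{-1}<2\delta,\qquad t^{12}\ge1+12\delta+66\delta^2.$$

They give

$$\begin{aligned}
E_1-(1+\gamma)t&=\delta\big[(1-3\delta)t^{12}-1-3(t-t^{-2})\big]\ge\delta(30\delta^2-198\delta^3)>0,\\
E_2-(1+\gamma)t&\ge3\delta(1-7\delta)-\delta>0,\\
E_3-(1+\gamma)t&\ge2-2\delta-(1+3\delta)(1+\delta)>0,\\
E_4-(1+\gamma)t&>3\delta(1-5\delta)-2\delta\ge0.
\end{aligned}$$

So Theorem 4.5 applies. ∎

We now compare efficiencies. The value established in [13] for $AFPA_m$ is $\log(m+2)/(n+m+1)$. Let $E>0$ solve $Ee^{(n-1)E+1}=1$. The tangent inequality $\log u\le Eu-1-\log E$ shows that this value is at most $E$ for every $m$.

For $n\ge15$ we have $E<0.1$. Then, at $t=e^E$,

$$t^{n+1}(t^2-1)=e^{2E-1}(e^{2E}-1)/E<1.$$

So $\log\rho_n>E$, and round targets already do better. In the table, the column "attained" is the larger of $\log\tau_{n+13}$ and $\log\rho_n$; the latter is approached as $t\uparrow\rho_n$.

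| $n$ | best $AFPA_m$ | directions: attained | directions: limit $\log\tau_{n+1}$ | secant: $\log\tau_n$ |
|---|---|---|---|---|
| 2 | .277 | .212 | .322 | .382 |
| 10 | .122 | .119 | .160 | .169 |
| 50 | .0435 | .0479 | .0560 | .0568 |
| 100 | .0266 | .0307 | .0335 | .0337 |

Finally, $L=\log\tau_n$ satisfies $nL+\log(e^L-1)=0$. Hence $L\sim(\log n)/n$ and, treating $n$ as a real variable, $dL/dn\sim-L/n$. Adding a fixed number $i$ of variables thus costs a fraction $(i+o(1))/n$ of the efficiency, as stated in section 1.

## 5. A Limit on the Order of Convergence

Here an algorithm is any deterministic rule which, from $d(x_1),\dots,d(x_k)$, chooses an estimate $y_k$ and the next point $x_{k+1}$. Its memory and computing power are unrestricted. The result also covers algorithms that use full values of $\ell$ on the class (1.1), because that class contains $F/\|F\|$.

**Theorem 5.1.** Let $n\ge2$, $t>\tau_{n+1}$ and $0<\beta\le1/10$. For every algorithm there are a number $0<\epsilon<1$ and a mapping $F(x)=x+P(x)$ with these properties:

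(a) $P$ has compact support, and both $\|P'\|$ and the Lipschitz constant of $P'$ are at most $\beta$;

(b) the unique zero $x^*$ of $F$ is never evaluated, and $\|y_k-x^*\|\ge\epsilon^{t^k}$ for all $k$.

In particular, the R-order of $\{y_k\}$ is at most $t$.

*Proof.* We build $F$ while the algorithm runs. Each perturbation is used twice. Its second use comes after the next direction has been announced, and it changes only the length of that label.

Put $\kappa=1/40$ and, for all integers $k$,

$$e_k=\epsilon^{t^k},\qquad R_k=\kappa e_{k-n-2}/7.$$

Let $\theta=1-t^{-1}-t^{-n-2}$, which is positive since $t>\tau_{n+1}$. Only indices $k\ge-n-3$ occur, and we take $\epsilon$ so small that all the ratios $e_{k+1}/e_k$ are as small as needed. Fix a smooth function $\chi$, supported in the open unit ball and equal to one on the ball of radius $1/2$.

Stage $k$ produces a mapping $F_k$ with zero $z_k$, the answer $d_k$, and a smooth scalar function $\phi_k$. We maintain four properties.

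1. $F_k$ has direction $d_j$ at $x_j$ for $1\le j\le k$.
2. $\|z_k-z_{k-1}\|\le3\kappa e_{k-2}$.
3. $\phi_k$ vanishes at $x_1,\dots,x_k$, and $e_k/2\le\phi_k\le3e_k/2$ on the ball $D_k$ of radius $e_{k-1}/8$ about $z_k$.
4. $\phi_k$ is supported within distance one of $z_k$, and its first and second derivatives are bounded by $C\epsilon^{\theta t^k}$, where $C$ is independent of $k$ and $\epsilon$.

To begin, let $F_0(x)=x$ and $z_{-1}=z_0=0$. Let $\phi_k(x)=e_k\chi(x/R_k)$ for $k=-1,0$, and let $d_0$ be any unit vector.

Each $\phi_k$ will be added twice, multiplied by vectors of norm at most one. By property 4, for small $\epsilon$ every mapping $G$ that occurs satisfies the bounds in (a). It therefore has a unique zero $z$, and

$$0.9\|x-z\|\le\|G(x)\|\le1.1\|x-z\|. \tag{5.1}$$

Suppose that the algorithm has just named $y_{k-1}$ and $x_k$.

*First move.* For $a\in\{-\kappa,0,\kappa\}$, let $z(a)$ be the zero of

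$$F_{k-1}+a\,\phi_{k-2}\,d_{k-1}.$$

By property 2, $z_{k-1}\in D_{k-2}$. So (5.1) gives $\|z(a)-z_{k-1}\|\le2\kappa e_{k-2}$, and all three zeros lie in $D_{k-2}\cap D_{k-1}$. By property 3 and (5.1), they are at least $\kappa e_{k-2}/3$ apart. One of them, say $z'$, is therefore at distance at least $\kappa e_{k-2}/6$ from both $x_k$ and $y_{k-1}$. Let $G$ be the corresponding mapping.

*Second move.* Choose a hyperplane $H_k$ containing the points $x_j$ with $\max(1,k-n+1)\le j\le k$, and let $\nu$ be its unit normal. Let $z^\pm$ be the zeros of $G\pm\phi_{k-1}\nu$. By (5.1), $\|z^\pm-z'\|\le2e_{k-1}$, so both lie in $D_{k-1}$. Since $\|G'-I\|\le1/10$,

$$\mp\langle z^\pm-z',\nu\rangle\ge\phi_{k-1}(z^\pm)-0.1\|z^\pm-z'\|\ge0.3\,e_{k-1}.$$

Hence one of $z^\pm$ is at distance at least $e_{k-1}/4$ from $H_k$. Call it $z_k$, and call the corresponding mapping $F_k$. Property 2 holds.

The second move and all later stages displace the zero by a total of $O(e_{k-1})$. Thus

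$$\|x_k-z_i\|\ge\kappa e_{k-2}/7,\qquad\|y_{k-1}-z_i\|\ge\kappa e_{k-2}/7 \tag{5.2}$$

for every $i\ge k$, as $z_i$ is constructed. We announce $d_k=F_k(x_k)/\|F_k(x_k)\|$.

*Consistency.* The second move leaves the values at $x_1,\dots,x_{k-1}$ unchanged. The first leaves those at $x_1,\dots,x_{k-2}$ unchanged. For $k\ge2$, it adds at $x_{k-1}$ a multiple of $d_{k-1}$ whose length is at most

$$\kappa\big(1.5\,e_{k-2}+0.1\|x_{k-1}-z_{k-1}\|\big).$$

By (5.2), $\|x_{k-1}-z_{k-1}\|\ge\kappa e_{k-3}/7$, which is much larger than $e_{k-2}$. By (5.1), the added vector is therefore shorter than $F_{k-1}(x_{k-1})$. So the direction is unchanged, and property 1 holds.

*The next perturbation.* Let $L_k$ be the affine function that vanishes on $H_k$ and equals one at $z_k$. Its gradient has norm at most $4/e_{k-1}$. Set

$$\phi_k(x)=e_k\,L_k(x)\,\chi\big((x-z_k)/R_k\big).$$

The factor $L_k$ vanishes at the last $n$ points. By (5.2), the last factor vanishes at every $x_j$ with $j\le k-n$. On $D_k$ that factor equals one, and $1/2\le L_k\le3/2$. This proves property 3.

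The first derivatives of $\phi_k$ are $O(e_k/e_{k-1})$, and its second derivatives are $O(e_k/(e_{k-1}R_k))$. Both are $O(\epsilon^{\theta t^k})$, which proves property 4 and completes the stage.

The mappings $F_k$ converge, together with their derivatives, to a mapping $F$ satisfying (a). Its zero is $x^*=\lim z_k$. The value at $x_k$ does not change after stage $k+1$, so $F$ gives exactly the announced answers. Finally, (5.2) shows that $x_k\ne x^*$ and that

$$\|y_{k-1}-x^*\|\ge\kappa e_{k-2}/7\ge e_{k-1}.$$

This is (b). ∎

## 6. Global Convergence

Without lengths there is no residual by which to recognize a premature acceleration. The tests in step 2 take its place.

Choose a successful pattern of targets, with parameter $t$. By Theorem 4.6 we may take $t=\tau_{n+13}$. The *hybrid algorithm* runs the Eaves–Saigal algorithm. Whenever it reaches a new level at a completely labelled simplex of diameter $h<1$, it pauses and starts an accelerated run from $(z,h)$, where $z$ is a vertex of that simplex. If the run is abandoned, pivoting resumes where it stopped.

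**Theorem 6.1.** Let $n\ge2$, let $F$ be continuous, and suppose that the fixed point algorithm converges in the sense of section 2. Unless a zero is evaluated, one of the following holds for the hybrid algorithm.

(a) Some run is never abandoned. Its points converge to a zero of $F$ with R-order at least $t$ per evaluation.

(b) Every run is abandoned. The hybrid then generates the whole sequence of simplices of the fixed point algorithm. All their cluster points are zeros of $F$, and none is regular.

In particular, (a) holds if some cluster point of the fixed point algorithm is a regular zero.

*Proof.* Suppose that a run is never abandoned. By the first test of step 2, its points form a Cauchy sequence with a limit $\bar x$, and

$$\|x_k-\bar x\|\le\sum_{j\ge k}\sqrt{r_j}\le C\,\epsilon^{t^k/2}\qquad(k\ge n+3).$$

Only finitely many evaluations precede the run, so the R-order per evaluation is at least $t$. By the second test, a convex combination of $F(x_{k-n-2}),\dots,F(x_k)$ vanishes for every large $k$. Continuity gives $F(\bar x)=0$.

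Suppose instead that every run is abandoned. Each then uses finitely many evaluations, so the fixed point algorithm is carried out in full. If a regular zero $x^*$ were a cluster point of its simplices, Lemma 2.1 would supply runs with $\|z-x^*\|\le C_0h$ and $h$ arbitrarily small. Since the targets are successful, one of these runs would never be abandoned. ∎

The mappings of Theorem 5.1 equal the identity outside a compact set and have a single zero, which is regular. They satisfy the condition of [13, section 5] when the artificial map is a translate of the identity, so Theorem 6.1(a) applies to them. On this class, for every $n\ge2$, the best order that a deterministic algorithm can guarantee from directions alone therefore lies between $\tau_{n+13}$ and $\tau_{n+1}$. Its exact value remains open.
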